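# The Price of Distance: Tight Energy Bounds for Encoding on Local Volatile Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can enough parallel hardware make storage as cheap as arithmetic? In Bergach's energy model a computation pays *rent* for holding bits and *fare* for moving them. We show that the answer is no for the task of encoding an error-correcting code, and we determine the gap. Our machines may use any number of processors, re-read their input adaptively, and recompute. We assume that they are clocked, that their working storage is volatile, and that they are *local*: dependence on the input grows by a bounded factor per cycle. Every such encoder for a code of constant relative distance spends energy $\Omega(n\log^* n)$, although good codes can be encoded with $O(n)$ operations. Some good codes attain the bound.

This follows from a tight tradeoff between rent and fare. Fix integers $r,m\ge1$ and a relative distance $\delta$ with $\frac1{2m+2}<\delta<\frac1{2m}$. Over binary codes of that distance, the least rent achievable with $r$ reads per input bit is $\Theta(n\log^{(r+m-1)}n)$, where the superscript denotes iteration. For static schedules we find the tradeoff under every unbounded concave price of holding a bit, and show that linear energy is possible exactly when the price is bounded. It follows that the smallest fan-in-two layered circuits for good codes, with inputs available at every layer, have $\Theta(n\log^* n)$ gates.

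## 1 Introduction

A good code, one of constant rate and constant relative distance, can be encoded with $O(n)$ operations [GDP73, Spi96]. The standard encoder compresses the message to half its length, encodes the result recursively, and combines the pieces. The half-length vector sits idle during the recursion, which lasts order $\log n$ cycles however many processors work on it. If storage is billed by the bit-cycle, this wait costs order $n\log n$.

Bergach [Ber26] bills computation in this way. Operations run at *stations*, live bits pay rent, and moved bits pay fare. The input is held for free, but each read of it pays a fare. His rent floors for specific functions each need a restriction. The floor for sorting shrinks as stations are added, the floor for scrypt uses a random oracle, and the unconditional floor for attention forbids re-reading.

Suppose all three restrictions are dropped. Is there a concrete function whose energy must exceed its operation count by more than a constant factor? The encoder above might escape its bill by discarding idle vectors and rebuilding them from the input, and a different code might avoid the wait altogether. We show that rebuilding saves a great deal, but that no code reaches linear energy on a local machine.

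### 1.1 Results

The bounds apply to local clocked machines and to static schedules, both defined in Section 2. Here we state them for binary codes.

- **The floor (Section 3).** Fix $r,m\ge1$ and $\delta>\frac1{2m+2}$. An encoder of relative distance $\delta$ that makes at most $rn$ reads pays rent $\Omega(n\log^{(r+m-1)}n)$ on almost every message. The code may be nonlinear and of any length.
- **The schedule (Section 4).** For $\delta<\frac1{2m}$ there are linear codes of constant rate that a static schedule encodes with $rn$ reads and rent $O(n\log^{(r+m-1)}n)$. Table 1 shows the resulting frontier.
- **The energy of a good code (Section 5).** With the number of reads left free, the least energy is $\Theta(n\log^* n)$. For static schedules the order is unchanged if holding a bit for $t$ cycles costs only $1+\ln t$. We determine the order for every concave price.
- **Layered circuits and other functions (Section 5).** The least size of a fan-in-two layered circuit for a good code is $\Theta(n\log^* n)$. The $\Omega(n\log^* n)$ energy floor also holds for integer multiplication, and for sorting records on a static schedule.

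**Table 1.** Order of the least rent for binary codes of fixed relative distance $\delta$.

| distance | $n$ reads | $2n$ reads | $3n$ reads |
|---|---|---|---|
| $1/4<\delta<1/2$ | $n\log n$ | $n\log\log n$ | $n\log^{(3)}n$ |
| $1/6<\delta<1/4$ | $n\log\log n$ | $n\log^{(3)}n$ | $n\log^{(4)}n$ |
| $1/8<\delta<1/6$ | $n\log^{(3)}n$ | $n\log^{(4)}n$ | $n\log^{(5)}n$ |

### 1.2 What kind of bound this is

The bounds use no oracle and no complexity assumption. They do need locality: with unlimited stations and unrestricted control, every function with $O(n)$ output bits has linear cost (Remark 2). The results are asymptotic, and the gap is too small to matter at practical lengths. The matching codes come from the probabilistic method. At the thresholds $\delta=1/4,1/6,\dots$ our bounds for fixed $r$ differ by one iteration of the logarithm, which does not affect the $\Theta(n\log^* n)$ result.

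*What is new.* The main new step is Lemma 2. It shows that $r$ reads of an input can each precede a large share of the outputs at only a limited number of widely separated time scales, and its count is exact. We combine it with a counting method from branching programs. The construction uses known components with a new schedule. Section 6 gives the credits.

## 2 The Model

**The model in plain words.** Time runs in cycles. In each cycle a machine reads some input words, updates its storage, and writes some output words, which it cannot read back. We count the reads and the storage carried between cycles. One version of the model allows data-dependent behavior and charges rent in proportion to time. The other fixes the schedule in advance and allows discounts for long waits.

Words have $w\ge1$ bits. Put $\Sigma=\{0,1\}^w$, $q=2^w$ and $\theta=1-1/q$. A code $\Sigma^n\to\Sigma^N$ has *relative distance* $\delta$ if the images of distinct messages differ in at least $\delta N$ words. Logarithms are to base two.

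**Definition 1 (Clocked machine).** Each state $\sigma$ has an integer size $|\sigma|\ge1$, and at most $4^k$ states have size $k$. The initial state $\sigma_0$ is fixed. In cycle $t$ the machine reads the input words at a set of positions determined by $\sigma_{t-1}$. From that state and those words it determines which outputs to write and their values. It then halts or enters a state $\sigma_t$. Every run halts and writes each output once. For a run of $T$ cycles on input $x$, let $R(x)$ be the number of reads and let
$$H(x)=\sum_{t=1}^{T-1}|\sigma_t|$$
be the *rent*.

**Definition 2 (Locality).** Let $b\ge2$. A machine is *$b$-local* if the following holds whenever its run on $x$ writes output $j$ in cycle $t$, and $u\le t$. There is a set of at most $b^{t-u+1}$ positions such that every input that agrees with $x$ on the set, and whose run enters cycle $u$ in the same state, has the same output $j$.

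**Remark 1 (Relation to the energy law).** Take a deterministic machine of [Ber26, Definition 1] whose holds last at least $\Delta$, and treat its rounds as cycles. By the latency axiom of that paper, the state before a round determines the round's reads. By its self-description rule, at most $(k+1)2^k$ states have $k$ live bits. Give these states size $k+1$. A halting run visits the empty state at most once, so the law gives
$$E\ \ge\ c\,wR+p\,\Delta\,(H-1)/2,$$
where $c$ is the input fare and $p$ is the least hold power. We take $c$ and $p\Delta$ to be positive constants and call $wR+H$ the *bill*. Our upper bounds also count operations and outputs, so they bound the whole energy, at cost $O(w)$ per word operation.

**Remark 2 (Which machines are local).** Suppose that in each cycle the new content or vacancy of every storage word is found by inspecting at most $b$ words of storage or input. Suppose the same of every output together with its address. The inspections may follow pointers. Induction on $t-u$ shows that the machine is $b$-local.

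A static schedule of two-operand operations is $2$-local if words travel whole. It is $2w$-local if words can be assembled from separate bits. Some condition of this kind is necessary. In Definition 1, as in [Ber26], control is otherwise an arbitrary function, so a machine could load the entire input and have its control dictate the answer.

**Definition 3 (Timed circuit).** A *price* is a nondecreasing function $\varphi$ on $[1,\infty)$ with $\varphi(1)=1$ and $\varphi(t)/t$ nonincreasing. A *timed circuit* is a finite set of word-valued gates, each assigned to a cycle. A gate either reads one input word or applies an arbitrary function to at most two gates from earlier cycles. Each output is the value of a designated gate and is written in that gate's cycle.

Let $R$ be the number of read gates. A gate of cycle $t_0$ that is used in cycles $t_1<\dots<t_k$ pays $w\sum_{i=1}^k\varphi(t_i-t_{i-1})$. The rent $H$ is the sum over all gates.

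If parking a bit on level $i$ of a memory hierarchy costs a round-trip fare $f_i$ plus $p_i$ per cycle, then $\min_i(f_i+p_it)$ is a price after normalization. The serving lemma of [Ber26] charges gaps between uses in this way on two levels. Recomputation appears here as repeated gates, and we ignore capacities. Every price satisfies $\varphi(t)\le t$ and $\varphi(at)\le a\varphi(t)$ for $a\ge1$.

An *encoder* is either a $b$-local machine, for which we set $\varphi(t)=t$, or a timed circuit, for which we set $b=2$. Define
$$\psi(u)=\varphi(\max\{1,\log u\}),\qquad \psi^*(n)=\min\{i:\psi^{(i)}(n)<2\}.$$
For $\varphi(t)=t$ the iterates of $\psi$ are iterated logarithms, and $\psi^*(n)=\log^*n+O(1)$.

Given an integer period $L$ and an offset $o\in\{0,\dots,L-1\}$, place a *cut* after each cycle $t\equiv o\pmod L$. The cuts divide time into *blocks* of at most $L$ cycles.

**Lemma 1 (Records).** *Fix an encoder and a period $L$. For each offset one can assign to every input a binary string, its record, with the following properties.*

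*(a) For each $x$, some offset gives a record of length at most $3H(x)/\varphi(L)$. For a timed circuit this offset does not depend on $x$.*

*(b) For a fixed offset, the positions read in a cycle are determined by the record and the words read earlier in the block. These data and the words read in the cycle determine the outputs written in it.*

*(c) Suppose the run on $x$ writes output $j$ in cycle $t$, and $u\le t$ is in the same block. There is a set $\Gamma$ of at most $b^{t-u+1}$ positions such that the following holds. If $y$ has the same record as $x$, and agrees with $x$ on $\Gamma$ and on all positions that $x$ reads in the block before $u$, then $y$ has the same output $j$.*

*Proof.* For a machine, list the states at the cuts. A state of size $k$ has a prefix-free description of $3k$ bits: $k$ in unary, followed by an index of $2k$ bits. Each state of the run is listed for exactly one offset, which gives (a). The record supplies the first state of every block, which gives (b). In (c) the two runs enter cycle $u$ in the same state, so Definition 2 applies.

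For a circuit, list for each block the values from earlier blocks that it uses. Charge each entry to the gap ending at its first use in the block. That gap contains a cut. A gap of length $g$ contains a cut for a fraction $\min\{1,g/L\}\le\varphi(g)/\varphi(L)$ of the offsets, and averaging gives (a). Part (b) is immediate. For (c), at most $2^{t-u}$ read gates in cycles $u,\dots,t$ lead to the output gate. Let $\Gamma$ contain their positions. ∎

## 3 The Floor: Each Time Scale Takes a Read or a Share of the Output

The proof has two steps. We first find many input positions and a range of delays such that few outputs follow a read of those positions by a delay in that range. We then perturb the message at those positions. Outputs at longer delays stay fixed because the perturbation preserves the record. Outputs at shorter delays mostly stay fixed because the perturbation is sparse. Too few outputs remain to supply the distance.

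Fix integers $r,m\ge1$ and $0<\varepsilon\le1/4$, and put
$$h=r+m-1,\qquad G=\lceil 2r/\varepsilon\rceil,\qquad \eta=\frac{\varepsilon}{(r+1)(h+1)(2G+2)^r}.$$
A *ladder* is a sequence of integer intervals $[\ell_s,L_s)$, for $0\le s\le h$, with $\ell_0=0$, $\ell_s<L_s$ and $\ell_{s+1}=rL_s$. We call $s$ a *scale*. In a given run, let $t_j$ be the cycle in which output $j$ is written. A set $W$ of cycles *exposes* at scale $s$ the outputs in
$$\mathrm{Ex}_s(W)=\{j:\ \ell_s\le t_j-u<L_s\text{ for some }u\in W\}.$$

**Lemma 2 (A quiet scale).** *Fix a ladder and a run with at most $(r+1-\varepsilon)n$ reads. There are a scale $s$ and a union $W$ of at most $r$ intervals of cycles such that at least $\eta n$ positions are read only in $W$, and*
$$|\mathrm{Ex}_s(W)|\le\Big(\frac1{m+1}+\varepsilon\Big)N.$$

*Proof.* At least $\varepsilon n/(r+1)$ positions are read in at most $r$ cycles. Fix such a position $i$, and let $T_i$ be the set of those cycles.

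1. *Choosing a scale for $i$.* Call a scale $s\ge1$ *spanned* if two consecutive elements of $T_i$ differ by a number in $[L_{s-1},L_s)$. These ranges are disjoint, so at most $r-1$ scales are spanned. At least $m+1$ of the $h+1$ scales are therefore unspanned.

   The sets $\mathrm{Ex}_s(T_i)$ of the unspanned scales are pairwise disjoint. Suppose instead that $j$ is exposed at scales $s<s'$, by reads in cycles $u$ and $u'$ respectively. Then
   $$0\le t_j-u<L_{s'-1}\qquad\text{and}\qquad rL_{s'-1}\le t_j-u'<L_{s'}.$$
   Hence $(r-1)L_{s'-1}<u-u'<L_{s'}$. For $r=1$ this contradicts $u=u'$. Otherwise one of the at most $r-1$ consecutive differences between $u'$ and $u$ lies in $[L_{s'-1},L_{s'})$, so $s'$ is spanned.

   It follows that some scale $s(i)$ has $|\mathrm{Ex}_{s(i)}(T_i)|\le N/(m+1)$.

2. *Rounding the read times.* Rank the outputs by time of writing, and let $f(t)$ count those written before cycle $t$. At scale $s$, cycle $u$ exposes exactly the ranks in $(f(u+\ell_s),f(u+L_s)]$. Label $u$ by
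   $$\big(\lfloor Gf(u+\ell_s)/N\rfloor,\ \lfloor Gf(u+L_s)/N\rfloor\big).$$
   Both coordinates are nondecreasing in $u$ and lie in $\{0,\dots,G\}$. The labels therefore divide the run into at most $2G+1$ intervals, called *epochs*. An epoch exposes at most $2N/G$ outputs beyond those exposed by any one of its cycles.

   Let $W(i)$ be the union of the epochs of scale $s(i)$ that meet $T_i$. At that scale it exposes at most $N/(m+1)+2rN/G$ outputs, and $2r/G\le\varepsilon$.

3. *Pigeonhole.* The pair $(s(i),W(i))$ takes at most $(h+1)(2G+2)^r$ values. At least $\eta n$ positions share one value. ∎

Put $K=48/(\varepsilon\eta)$ and $\Lambda=8rK\log b$.

**Theorem 1 (Floor).** *There is an absolute constant $n_0$ such that the following holds. Consider an encoder, with unbounded price, for a code with $n\ge n_0$ and relative distance at least $\theta/(m+1)+4\varepsilon$. If $C\ge1$ and $\Lambda C<\psi^{(h)}(n)$, then at most a $2^{-\sqrt n}$ fraction of inputs satisfy both*
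$$R(x)\le(r+1-\varepsilon)n\qquad\text{and}\qquad H(x)\le Cwn.$$

*Proof.* Call an input *cheap* if it satisfies both inequalities.

1. *The ladder.* Starting from $\ell_0=0$, let $L_s$ be the least positive integer with $\varphi(L_s)\ge KCb^{\ell_s}$, and let $\ell_{s+1}=rL_s$. Then $L_s\ge KCb^{\ell_s}>\ell_s$. By minimality, $\varphi(L_s)\le2\varphi(L_s-1)<2KCb^{\ell_s}$. Put $v_s=b^{4\ell_s}$. We have
   $$\psi(v_{s+1})=\varphi(4rL_s\log b)\le\Lambda C\,v_s^{1/4}.$$
   In particular $\psi(v_1)\le\Lambda C$. For $s\ge1$ we have $v_s\ge v_1\ge2^{\Lambda C/2}\ge(\Lambda C)^{4/3}$, so $\psi(v_{s+1})\le v_s$. Thus $\psi^{(h)}(v_h)\le\Lambda C<\psi^{(h)}(n)$, and monotonicity gives $v_h<n$.

   Since $\Lambda C<\log n$, each of $K,C,r,h,1/\varepsilon$ is at most $\log n$. For every scale, therefore,
   $$k_s:=\frac{6n}{Kb^{\ell_s}}\ \ge\ \frac{6n^{3/4}}{\log n}.\tag{1}$$

2. *Advice.* For each cheap $x$, choose $s$ and $W$ by Lemma 2. Choose an offset $o$ by Lemma 1(a) with period $L_s$. The record has length at most $3Cwn/\varphi(L_s)\le wk_s/2$. The *advice* of $x$ consists of $s$, $W$, $o$ and the record.

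   For a circuit, $(s,W,o)$ can be chosen independently of $x$. For a machine, $L_s\le n$ and a cheap run has at most $Cwn+1$ cycles, so $(W,o)$ takes at most $n(Cwn+2)^{2r}$ values. In both cases the number of advice values with scale $s$ is at most
   $$2^{wk_s/2+O(\log n\,\log(wn))}.\tag{2}$$

3. *Free positions.* The *prefix* of a block consists of its cycles before the first one in $W$. It is the whole block if the block misses $W$. Let $P(x)$ be the set of positions read in prefixes, and let $U(x)=[n]\setminus P(x)$. Prefixes miss $W$, so $|U(x)|\ge\eta n$.

   To each output $j\notin\mathrm{Ex}_s(W)$ we attach a set $\Gamma_j(x)$ of at most $b^{\ell_s}$ positions. If $t_j$ lies in a prefix, take the empty set. Otherwise let $u\le t_j$ be the first cycle of $W$ in the block of $t_j$. Then $t_j-u<L_s$. Since $j$ is not exposed, $t_j-u<\ell_s$, and we take the set from Lemma 1(c).

   By Lemma 1(b) and (c), an input with the same advice that agrees with $x$ on $P(x)\cup\Gamma_j(x)$ has the same output $j$.

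4. *Thinning.* For each scale form $Z_s\subseteq[n]$ by including each position independently with probability $\varepsilon/(4b^{\ell_s})$. Call a cheap input $x$ of scale $s$ *successful* if

   - $|U(x)\cap Z_s|\ge k_s$, and
   - $\Gamma_j(x)$ meets $Z_s$ for at most $\varepsilon N$ unexposed outputs $j$.

   The first count is binomial with mean at least $2k_s$. By Chebyshev's inequality its condition fails with probability at most $2/k_s\le1/4$. The second count has mean at most $\varepsilon N/4$, so its condition fails with probability at most $1/4$. Fix the sets $Z_s$ so that at least half of the cheap inputs are successful.

5. *Cubes.* For a cheap $x$ of scale $s$, let $Q(x)$ be the set of inputs that agree with $x$ outside $U(x)\cap Z_s$. If $x$ and $y$ have the same advice, their cubes are equal or disjoint.

   To see this, suppose $z$ lies in both. Then $z$ agrees with $x$ on $P(x)$ and with $y$ on $P(y)$. Follow the two runs through a prefix. If they have read the same words so far, Lemma 1(b) makes them read the same positions next. Those positions lie in $P(x)\cap P(y)$, where both inputs agree with $z$. Induction gives $P(x)=P(y)$, and hence $Q(x)=Q(y)$.

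   The successful inputs with a given advice therefore lie in at most $q^{n-k_s}$ cubes.

6. *Distance.* Let $x$ be successful, and suppose $Q(x)$ contains $M$ cheap inputs with the advice of $x$. By steps 3 and 4, their codewords all agree outside one set of at most $(\frac1{m+1}+2\varepsilon)N$ outputs.

   The Plotkin bound says that among $M\ge2$ strings in $\Sigma^{N'}$, some two are at distance at most $\theta N'M/(M-1)$. If $M\ge1+1/\varepsilon$, it gives two codewords at relative distance at most
   $$\theta(1+\varepsilon)\Big(\frac1{m+1}+2\varepsilon\Big)<\frac{\theta}{m+1}+4\varepsilon,$$
   a contradiction. So $M\le2/\varepsilon$.

By (2) and steps 4 to 6, the fraction of cheap inputs is at most
$$\frac4\varepsilon\sum_{s=0}^{h}2^{-wk_s/2+O(\log n\,\log(wn))}.$$
The implied constant is absolute. By (1), this is at most $2^{-\sqrt n}$ for all $w\ge1$ once $n\ge n_0$. ∎

**In words.** To make a sparse difference between messages visible in many outputs, an encoder needs enough time between reading and writing. To keep the rent low, it cannot carry a dense difference for long. Different densities thus call for different delays. An encoder can supply another delay by reading the input again or by writing another share of the codeword at a separate time. The distance requirement limits the number of shares to $m$.

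## 4 The Schedule: Where the Floor Is Met

Identify $\Sigma$ with the field $\mathbb F_q$, and write $|v|$ for Hamming weight. We need sparse maps that shorten a vector and sparse maps that spread its weight.

The first kind comes from Gallager [Gal63, Chapter 2]. For some $\alpha>0$ and every sufficiently large multiple $k$ of $8$, there is a binary $(k/2)\times k$ matrix $A_k$ with eight ones per row such that
$$A_kv\ne0\quad\text{whenever }0<|v|<\alpha k.\tag{3}$$
The property extends to $v\in\mathbb F_q^k$ by applying it to each coordinate in a basis over $\mathbb F_2$. Decrease $\alpha\le1$ so that (3) is vacuous for the remaining small powers of two, and take $A_k=0$ for those.

The second kind is the rate booster of [GHKPV13; DL24, Lemma 3.4]. We include a proof to make the constants independent of $q$.

**Lemma 3 (Mixing).** *Let $0<\varepsilon\le1/4$, $\kappa=\lceil8/\varepsilon^3\rceil$ and $0<\gamma<1$. There is $D=D(\varepsilon,\gamma)$ with the following property. Let $M\le\kappa k$, and let $V\subseteq\mathbb F_q^M$ consist of at most $q^k$ vectors, each of weight at least $\gamma M$. Some $\kappa k\times M$ matrix $B$ with at most $D$ nonzero entries per row satisfies $|Bv|\ge(\theta-\varepsilon)\kappa k$ for all $v\in V$.*

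*Proof.* Put $S=\kappa k$, and let each row choose $D$ columns independently at random. For a fixed set of at least $\gamma M$ columns, the probability that at least $\varepsilon S/2$ rows miss it is at most $2^S(1-\gamma)^{D\varepsilon S/2}$. For large $D$ this is less than $2^{-S}$. There are at most $2^S$ sets, so we can fix choices for which it happens to none.

Fill the chosen entries independently and uniformly from $\mathbb F_q$. For $v\in V$, at least $(1-\varepsilon/2)S$ coordinates of $Bv$ are independent and uniform. If $|Bv|<(\theta-\varepsilon)S$, more than $(1/q+\varepsilon/2)S$ of them vanish. When $w\le4/\varepsilon$, Hoeffding's inequality bounds the probability of this by $e^{-\varepsilon^2S/2}<q^{-k}$. When $w>4/\varepsilon$, the probability is at most $2^Sq^{-\varepsilon S/2}<q^{-\varepsilon S/4}\le q^{-k}$. A union bound over $V$ finishes the proof. ∎

**Theorem 2 (Schedule).** *Let $r,m\ge1$, $h=r+m-1$ and $0<\varepsilon\le1/4$. Let $\varphi$ be any price, and suppose $\psi^{(h-1)}(n)\ge2$. There is a linear code of length $O(mn)$ and relative distance $(\theta-\varepsilon)/m$, computed by a timed circuit with $O(hn)$ gates, $O(\log n)$ cycles, and*
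$$R\le rn,\qquad H=O\big(wn\,(h+\psi^{(h)}(n))\big).$$
*The implied constants depend only on $\varepsilon$. For $\varphi(t)=t$, a $2$-local machine achieves the same bounds.*

*Proof.*

1. *Levels.* Let $d=\lceil\log n\rceil$ and $n_i=2^{d-i}$. Pad the message with zeros to $x_0\in\mathbb F_q^{n_0}$, and put $x_{i+1}=A_{n_i}x_i$ for $i<d$. Call level $i$ *heavy* if $|x_i|\ge\alpha n_i$. Every nonzero message has a heavy level. Otherwise (3) would keep every $x_i$ nonzero, and a nonzero $x_d$ is heavy because it has length one.

2. *Groups.* Put $a_s=\lceil\log\psi^{(h-s)}(n)\rceil$ for $1\le s\le h$. If $\psi(u)\ge2$, then $u\ge4$ and $\psi(u)\le\log u\le u/2$. Hence $1\le a_1<\dots<a_h=d$. Divide the levels into the ranges
   $$I_0=\{0,\dots,a_1\},\qquad I_s=\{a_s+1,\dots,a_{s+1}\}\quad(1\le s<h).$$
   Form $m$ groups. The first is $I_0\cup\dots\cup I_{r-1}$, and each remaining range is a group by itself.

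3. *The code.* For a group $\{e,\dots,e'\}$, let $z_{e'+1}$ be empty and define
   $$z_i=B_i(x_i,z_{i+1})\in\mathbb F_q^{\kappa n_i}\qquad\text{for }i=e',e'-1,\dots,e.$$
   We choose $B_i$ so that $|z_i|\ge(\theta-\varepsilon)\kappa n_i$ whenever one of the levels $i,\dots,e'$ is heavy.

   This is possible by induction. The vector $(x_i,z_{i+1})$ is a function of $x_i$, so it takes at most $q^{n_i}$ values. Its length is at most $\kappa n_i$. If level $i$ is heavy, its weight is at least $\alpha n_i$. If a later level of the group is heavy, its weight is at least $\kappa n_i/8\ge\alpha n_i$. Apply Lemma 3 with $k=n_i$ and $\gamma=\alpha/\kappa$.

   The group outputs $2^e$ copies of $z_e$, which fill $\kappa n_0$ words. The codeword is the concatenation over the groups. For a nonzero message, a group containing a heavy level contributes weight at least $(\theta-\varepsilon)\kappa n_0$. This gives the length and the distance.

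4. *The timing.* Each matrix has boundedly many nonzero entries per row. It can therefore be applied, with a constant number of gates per row, in one *stage* of $\lambda=\lambda(\varepsilon)$ cycles. A group computes its vectors $z_i$ in consecutive stages.

   Each range $I_s$ has its own *pass*. The pass starts from the input, computes $x_1,\dots,x_{a_{s+1}}$ in consecutive stages, and retains only the vectors with index in $I_s$. It ends just before the stage that computes $z_{a_{s+1}}$. A retained vector thus waits at most $2a_{s+1}+2$ stages.

   The groups can be shifted in time independently. Start the passes of the last $m-1$ groups together with pass $0$, and let them share its read gates. Then $R\le rn$. The level sizes form a geometric series, so each pass and each group uses $O(n)$ gates. The whole schedule lasts $O(\log n)$ cycles.

5. *The rent.* Apart from one wait for each retained word, all gaps are $O(\lambda)$, and together they cost $O(whn)$. For pass $s$ put $u=\psi^{(h-s-1)}(n)\ge2$. A wait lasts at most $6\lambda\log u$ cycles, so its price is at most $6\lambda\,\psi^{(h-s)}(n)$.

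   For $s\ge1$ this price is at most $6\lambda\,2^{a_s}$, and the pass retains at most $n_02^{-a_s}$ words. The cost is $O(wn)$. Pass $0$ retains at most $2n_0$ words and costs $O(wn\,\psi^{(h)}(n))$.

Finally, for $\varphi(t)=t$, run the circuit on a machine whose state holds the cycle number and the values awaiting a use. This machine is $2$-local. Its counter adds $O(\log n\log\log n)$ to the rent. ∎

**In words.** Short vectors can afford to wait, while long ones should be built just before use. At linear rent, one pass can retain all levels from $a$ to $2^a$ at linear cost, because about $n/2^a$ words wait about $2^a$ cycles. Each further pass covers one more exponential.

## 5 Consequences: From the Frontier to Energy

**Corollary 1 (The frontier).** *Fix $w$, $b$, an unbounded price, integers $r,m\ge1$, and $\delta$ with $\theta/(m+1)<\delta<\theta/m$. Among encoders of relative distance $\delta$ that make at most $rn$ reads, the least worst-case rent is*
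$$\Theta\big(wn\,\psi^{(r+m-1)}(n)\big).$$
*Codes of constant rate attain it.*

*Proof.* Choose $\varepsilon$ with $\theta/(m+1)+4\varepsilon\le\delta\le(\theta-\varepsilon)/m$. Since the price is unbounded, $\psi^{(h)}(n)\to\infty$. Apply Theorem 1 with $C=\psi^{(h)}(n)/(2\Lambda)$, and then Theorem 2. ∎

**Corollary 2 (The energy of a good code).** *Fix $\delta>0$, $b$, and an unbounded price. Every encoder of relative distance $\delta$ has*
$$wR(x)+H(x)\ \ge\ (1-o(1))\,wn\,\psi^*(n)$$
*on all but a $2^{-\sqrt n}$ fraction of inputs, uniformly in $w$. For $\delta<\theta$, some code of constant rate and relative distance $\delta$ has an encoder with $O(n\psi^*(n))$ gates and bill $O(wn\psi^*(n))$. For a bounded price, a timed circuit achieves $O(n)$ gates and bill $O(wn)$. The constants in the upper bounds may depend on $\theta-\delta$.*

*Proof.* Let $J=\psi^*(n)$, which tends to infinity. Take
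$$m=\lceil2/\delta\rceil,\quad \varepsilon=\delta/8,\quad h=J-\lceil\sqrt J\rceil,\quad r=h-m+1,\quad C=J^2.$$
Then $\Lambda C=2^{O(J\log J)}$. We have $\psi^{(J-1)}(n)\ge2$, and $u\ge2^{\psi(u)}$ whenever $\psi(u)\ge2$. So $\psi^{(h)}(n)$ is at least a tower of $\lceil\sqrt J\rceil$ twos, which exceeds $\Lambda C$ for large $n$. By Theorem 1, all but the stated fraction of inputs satisfy
$$R(x)>(1-o(1))\,nJ\qquad\text{or}\qquad H(x)>wnJ^2.\tag{4}$$
For the upper bounds use Theorem 2 with $m=1$. Take $r=J$ for an unbounded price and $r=1$ for a bounded one. ∎

For local machines the least energy is thus $\Theta(wn\log^* n)$. By (4), any machine within a constant factor of this optimum reads each input word at least $(1-o(1))\log^* n$ times on average, on almost every message. For timed circuits with $\varphi(t)=1+\ln t$ we have $\psi(n)=\Theta(\log\log n)$, and $\psi^*(n)$ is still of order $\log^* n$.

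A Boolean circuit of fan-in two is *layered* if each operand of a gate is an input variable or a gate of the preceding layer. Outputs may be gates in any layer.

**Corollary 3 (Layered circuits).** *Fix $0<\delta<1/2$. The least size of a layered circuit encoding a binary code of relative distance $\delta$ is $\Theta(n\log^* n)$, and codes of constant rate attain it. In particular, Spielman's explicit codes [Spi96] have circuits of size $O(n)$ but need layered size $\Omega(n\log^* n)$.*

*Proof.* Take $w=1$ and $\varphi(t)=t$. Given a layered circuit of size $S$, treat layers as cycles and give each input operand its own read gate one cycle earlier. Then $R\le2S$ and $H\le3S$. Conversely, a timed circuit becomes layered if each waiting value is copied once per cycle, which adds at most $H$ gates. Apply Corollary 2 in both directions. ∎

**Corollary 4 (Multiplication and sorting).** *Fix $b$ and an unbounded price. The worst-case bill is at least $(1-o(1))\,wn\,\psi^*(n)$ for*

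*(a) a $b$-local machine or timed circuit, with $w=1$, that multiplies two $n$-bit integers;*

*(b) a timed circuit that sorts $n$ records, each consisting of a key in $[n]$ and a separate payload word.*

*Proof.* (a) If two distinct $2n$-bit numbers differ in at most $n/10$ bits, their difference is a nonzero signed sum of at most $n/10$ distinct powers of two below $2^{2n}$. There are fewer than $2^{0.7n}$ such sums. Each has at most two prime factors between $2^{n-1}$ and $2^n$, and there are $\Omega(2^n/n)$ primes in that range. For large $n$, some such prime $a$ divides none of the sums. Then $x\mapsto ax$ has relative distance $1/20$. Fixing one factor to $a$ preserves locality and does not increase the bill, so Corollary 2 applies.

(b) Add to the circuit's graph one source for each payload input, joined to its read gates. Choose any $k$ payload inputs and any $k$ payload outputs. Fix keys that send the former to the latter, and fix the other payloads. The chosen outputs then take $q^k$ values, so no set of fewer than $k$ vertices separates them from the chosen inputs. By Menger's theorem they are joined by $k$ vertex-disjoint paths. The graph is therefore a superconcentrator.

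Over a sufficiently large finite field, the edges of a superconcentrator can be weighted so that it computes a linear map $A$ with $|x|+|Ax|\ge n+1$ for all $x\ne0$ [DL24, Theorem 1.3]. Use a field $\mathbb F_{2^{w'}}$. Replace the key reads by zeros, and absorb the weights of source edges into the gates that use those reads. Mark one read of each input as an extra output. The resulting timed circuit encodes $x\mapsto(x,Ax)$, which has relative distance $1/2$. Neither its number of reads nor its rent divided by the word length has increased. Corollary 2 is uniform in the word length, so it applies. ∎

## 6 Related Work

*Rent.* The model and the terms rent and fare are Bergach's [Ber26]. Cumulative memory was introduced by Alwen and Serbinenko [AS15]. The parallel bounds of that line, including the one for scrypt [ACPRT17], are much larger than ours but use a random oracle. The classical bounds of Beame and Kornerup [BK23] are unconditional but sequential. Energy bounds for coding circuits such as [BK16] charge for physical layout, whereas our stations may be connected arbitrarily.

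*Time and space.* Bazzi and Mitter [BM05] showed that branching programs with linear time and sublinear space cannot encode good codes. This is the closest earlier lower bound. It does not constrain an encoder that holds linearly many bits for a few cycles, which is the case our ladder of scales handles. Recording states at block boundaries and varying the inputs unread in selected blocks is the method of that paper and of [Ajt02, BSSV03]. Step 5 of Theorem 1 adapts it. Averaging over the offset of periodic cuts is the shifting technique [Bak94]. Cook and Moshkovitz [CM24] give explicit good codes encodable in almost linear time and polylogarithmic space with random access.

*Depth.* Gál, Hansen, Koucký, Pudlák and Viola [GHKPV13] determined the wire complexity of good codes at each constant depth with unbounded fan-in. It is $\Theta(n\log^* n)$ at depths four and five, and it falls to $O(n)$ at inverse-Ackermann depth [DL24]. Our floor holds at every depth and relies on locality instead. Charging widely separated scales separately goes back to [DDPW83, Pud94]. Our construction takes its recursion from [GDP73, Spi96] and its tower-spaced ranges from [DDPW83, GHKPV13]. Rebuilding intermediate values before a reverse sweep is checkpointing [GW00].

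*Layers.* Harper [Har77] and Turán [Tur89] proved $\Omega(n\log n)$ bounds for synchronous circuits, where inputs enter only at the first layer. Gál and Jang [GJ10] study size against depth for layered circuits. We know of no earlier unbounded gap between general and layered size when inputs may be reused at every layer. For multiplication, Tomar [Tom26] gives a larger bound, $\Omega(n\sqrt{\log n})$ for general circuits, under an exponential-time hypothesis.

## 7 Open Problems

(1) **The thresholds.** At $\delta=\theta/m$ with $m\ge2$, the least rent for $rn$ reads lies between the two adjacent orders in Corollary 1. What is it? (2) **Rate.** How does the frontier change when a rate near the Gilbert–Varshamov bound is required? (3) **Adaptive hierarchies.** We treat general prices only for static schedules. Does Theorem 1 extend to machines that decide from the data where to park a value? (4) **One output.** Does some Boolean function with linear-size circuits require superlinear energy on local machines?

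## 8 Conclusion

On local machines with volatile storage, unlimited parallelism and recomputation do not bring energy down to the operation count. Good codes need only $O(n)$ operations, but their least energy is $\Theta(n\log^* n)$. Away from the thresholds, one more read per input replaces the rent per bit by its logarithm, and so does lowering the required distance past the next threshold.
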